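\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ri}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Local Rate of Convergence of a Greedy
Subspace Method for $\cL_\infty$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The subspace method of Aliyev, Benner, Mengi, Schwerdtner, and Voigt
approximates an $\cL_\infty$-norm by maximizing the largest singular values of
a sequence of reduced functions. Their main theorem gives a superlinear error
bound when three consecutive iterates are close to a local maximizer with
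nonzero second derivative, the largest singular value is simple there, and the
reduced functions are well-defined and obey uniform derivative bounds. We give
a short proof that never differentiates a reduced singular value. It rests on
the Hermite interpolation of a Gram matrix and one comparison of Rayleigh
quotients. The simplicity assumption is not needed, and under the remaining
assumptions the errors satisfy the slightly sharper bound
$e_{r+1}\le\nu\,e_r e_{r-1}$.
\end{abstract}

\section{Introduction}
We study an iteration for the quantity
\[
  \|H\|_{\cL_\infty}:=\sup_{\omega\in\R}\sigma(\omega),\qquad
  \sigma(\omega):=\|H(\ri\omega)\|,\qquad H(s):=C(s)D(s)^{-1}B(s).
\]
Here $B$, $C$, $D$ are meromorphic near the imaginary axis, of sizes
$n\times m$, $p\times n$, $n\times n$, and $H$ is analytic and bounded on that
axis. Vectors carry the Euclidean norm and matrices the spectral norm, so
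$\sigma(\omega)$ is the largest singular value of $H(\ri\omega)$.

The method of Aliyev, Benner, Mengi, Schwerdtner, and Voigt \cite{ABMSV17}
replaces $H$ by a reduced function $\widetilde H_r$ that interpolates it at
$\ri\omega_1,\dots,\ri\omega_r$. The next iterate $\omega_{r+1}$ maximizes
$\sigma_r(\omega):=\|\widetilde H_r(\ri\omega)\|$. Let $\omega_*$ be a local
maximizer of $\sigma$ with $\sigma''(\omega_*)\ne0$, and put
$e_k:=|\omega_k-\omega_*|$. The main result of that paper,
\cite[Theorem~3.3]{ABMSV17}, is the estimate
\begin{equation}\label{eq:original}
  \frac{e_{r+1}}{e_r\cdot\max\{e_{r-1},e_r\}}\le\nu
\end{equation}
with $\nu$ independent of $\omega_1$. It assumes that $\sigma(\omega_*)$ is
simple, that $e_{r-1},e_r,e_{r+1}$ are sufficiently small, and that the reduced
functions and their first two derivatives are uniformly Lipschitz continuous
on an interval around $\omega_*$.

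\subsection{Motivation}
For a stable system, $\|H\|_{\cL_\infty}$ is the $\cH_\infty$-norm, a standard
measure of robustness. When $n$ is large, the cost of an iteration is typically
dominated by linear solves with $D(\ri\omega_r)$, and \eqref{eq:original}
explains why few iterations are needed near a maximizer. The same analysis is
invoked for stability radii in \cite{AMM18}. It is therefore useful to have a
proof that is easy to check and shows which assumptions matter.

\subsection{Literature}
The proof in \cite{ABMSV17} follows the analysis of Kangal, Meerbergen, Mengi,
and Michiels \cite{KMMM18} and treats the iteration as a perturbed Newton
method. It first shows that $\sigma_r$ is simple, hence analytic, near
$\omega_*$. It then bounds $\sigma_r'''$ uniformly by means of the formula for
the second derivative of an eigenvalue. Next it estimates
$\sigma''-\sigma_r''$ and bounds $|\sigma_r''|$ from below. Finally, it
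combines Taylor expansions of $\sigma'$ and $\sigma_r'$. The later work
\cite{ABMV20} on $\cH_\infty$-norm minimization proceeds along similar lines.

Rates can also be derived from interpolation remainders. Barzilai and Ben-Tal
\cite{BB82} do so for line searches with smooth scalar interpolants. Kressner,
Lu, and Vandereycken \cite{KLV18} obtain the order $1+\sqrt2$ in this way for a
one-sided projection method in Hermitian eigenvalue optimization. We borrow the
use of a remainder from these works. Applying it to $\sigma_r$ itself, however,
would again require uniform bounds on higher derivatives of a singular value.
Multiple eigenvalues are treated by Kangal and Mengi \cite{KM18} in a different
situation, namely at a nonsmooth minimizer of a largest eigenvalue.

\subsection{Contributions and Outline}
We apply the remainder formula to matrices instead. The Gram matrix of
$\widetilde H_r$ Hermite interpolates that of $H$, and its derivatives are
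bounded by the product rule. The largest eigenvalues of these matrices are
maxima of Rayleigh quotients, so the two maximizers can be compared through
function values alone. This last step adapts a standard argument for the
stability of optimizers under quadratic growth
\cite[Proposition~4.32]{BS00}. None of the steps listed above for the original
proof is needed. We obtain \eqref{eq:original}, in a slightly sharper form,
under the assumptions of \cite{ABMSV17} with simplicity removed.

Section~\ref{sec:approach} recalls the method and proves the interpolation
property. Section~\ref{sec:rate} proves the rate of convergence. The only
outside tools are calculus, including the remainder of linear interpolation,
and the spectral theorem for Hermitian matrices.

\section{The Method and Our Approach}\label{sec:approach}
Starting from $\omega_1\in\R$, the method \cite[Algorithm~1]{ABMSV17}
associates with each iterate $\omega_k$ the matrices
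\[
  X_k:=D(\ri\omega_k)^{-1}B(\ri\omega_k),\qquad
  Y_k:=\big(C(\ri\omega_k)D(\ri\omega_k)^{-1}\big)^*,
\]
and the pair of blocks
\[
  (\widetilde V_k,\widetilde W_k):=
  \begin{cases}
    (X_k,\;Y_k) & \text{if } m=p,\\
    (X_k,\;Y_kH(\ri\omega_k)) & \text{if } m<p,\\
    (X_kH(\ri\omega_k)^*,\;Y_k) & \text{if } m>p.
  \end{cases}
\]
The columns of $V_r$ and $W_r$ are orthonormal bases for the column spaces of
$[\widetilde V_1\,\cdots\,\widetilde V_r]$ and
$[\widetilde W_1\,\cdots\,\widetilde W_r]$, respectively. The reduced function
is
\[
  \widetilde H_r(s):=C(s)V_r\big(W_r^*D(s)V_r\big)^{-1}W_r^*B(s),
\]
and $\omega_{r+1}$ is a global maximizer of $\sigma_r$.

As in \cite{ABMSV17}, we consider only runs that are \emph{well-defined} in the
following sense. The iterates are finite, $V_r$ and $W_r$ have the same size,
and $\widetilde H_r$ is bounded, hence analytic, on the imaginary axis.
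Moreover, for $k\le r$, the functions $B,C,D$ are analytic at $\ri\omega_k$,
and $D(\ri\omega_k)$ and $W_r^*D(\ri\omega_k)V_r$ are invertible. These last
conditions are the hypotheses of \cite[Theorem~2.1]{ABMSV17}, which the
original proof applies at each of these points.

We write $F(\omega):=H(\ri\omega)$ and
$F_r(\omega):=\widetilde H_r(\ri\omega)$, and primes denote derivatives with
respect to $\omega\in\R$. Our analysis concerns the Gram matrices
\[
  (G,\,G_r):=
  \begin{cases}
    (F^*F,\;F_r^*F_r) & \text{if } m\le p,\\
    (FF^*,\;F_rF_r^*) & \text{if } m>p.
  \end{cases}
\]
They are Hermitian and depend smoothly on $\omega$. Their largest eigenvalues
are $\lambda:=\sigma^2$ and $\lambda_r:=\sigma_r^2$. The next lemma is a form
of the interpolation property of projections due to Beattie and Gugercin
\cite{BG09}; compare \cite[Lemma~3.1]{ABMSV17}.

\begin{lemma}\label{lem:gram}
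In a well-defined run, $G_r(\omega_k)=G(\omega_k)$ and
$G_r'(\omega_k)=G'(\omega_k)$ for $k=1,\dots,r$.
\end{lemma}

\begin{proof}
Let $m\le p$, write $V=V_r$, $W=W_r$, and regard $B,C,D$ as functions of
$\omega$ near $\omega_k$. The residual $R:=B-DV(W^*DV)^{-1}W^*B$ satisfies
\[
  W^*R\equiv0,\qquad F-F_r\equiv CD^{-1}R.
\]
By the choice of the subspaces, there are matrices $S,T$ such that $B=DVS$ and
$F^*CD^{-1}=TW^*$ at $\omega_k$. The first identity gives $R(\omega_k)=0$.
Hence, at $\omega_k$, we have $F=F_r$ and
\[
  F^*(F'-F_r')=F^*CD^{-1}R'=T(W^*R)'=0 .
\]
Thus $G=G_r$ and $G'-G_r'=(F'-F_r')^*F+F^*(F'-F_r')=0$ at $\omega_k$. For
$m>p$, apply the same argument to $F^*=B^*(D^*)^{-1}C^*$ with $V$ and $W$
interchanged.
\end{proof}

\section{Rate of Convergence Analysis}\label{sec:rate}
By a \emph{top eigenvector} of a Hermitian matrix we mean a unit eigenvector
for its largest eigenvalue. We need a crude version of the Davis--Kahan bound
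\cite{DK70}.

\begin{lemma}\label{lem:vector}
Let $A$ and $\Delta$ be Hermitian, and let $\alpha$ be the largest eigenvalue
of $A$. Let $\gamma>0$ be such that $A$ has no eigenvalue in
$(\alpha-\gamma,\alpha)$. For every top eigenvector $u$ of $A+\Delta$ there is
a top eigenvector $v$ of $A$ with $\|u-v\|\le4\|\Delta\|/\gamma$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto $\ker(\alpha I-A)$. Comparing Rayleigh
quotients shows that the largest eigenvalue $\widetilde\alpha$ of $A+\Delta$
satisfies $|\alpha-\widetilde\alpha|\le\|\Delta\|$. Hence
\[
  \gamma\|u-Pu\|\le\|(\alpha I-A)u\|
  =\|(\alpha-\widetilde\alpha)u+\Delta u\|\le2\|\Delta\|.
\]
Write $Pu=\|Pu\|\,v$ with a top eigenvector $v$ of $A$. Then
$\|v-Pu\|=1-\|Pu\|\le\|u-Pu\|$, so $\|u-v\|\le2\|u-Pu\|$.
\end{proof}

In the main result, the hypothesis $\sigma''(\omega_*)\ne0$ has its usual
meaning: $\sigma'$ exists near $\omega_*$ and has a nonzero derivative at
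$\omega_*$.

\begin{theorem}[Local superlinear convergence]\label{thm:main}
Let $\omega_*$ be a local maximizer of $\sigma$ with $\sigma''(\omega_*)\ne0$.
Let $\cI$ be a bounded interval with $\omega_*$ in its interior, and let
$\eta>0$. There are $\delta_0,\nu>0$, depending only on
$H,\omega_*,\cI,\eta$, with the following property. Suppose that, in a
well-defined run and for some $r\ge2$,
\begin{equation}\label{eq:lipschitz}
  \big\|\widetilde H_r^{(j)}(\ri\omega)
       -\widetilde H_r^{(j)}(\ri\widetilde\omega)\big\|
  \le\eta\,|\omega-\widetilde\omega|
  \qquad\forall\,\omega,\widetilde\omega\in\cI,\quad j=0,1,2,
\end{equation}
as well as $\delta:=\max\{e_{r-1},e_r,e_{r+1}\}\le\delta_0$ and $e_r\ne0$. Then
\[
  e_{r+1}\le\nu\,e_r\,e_{r-1}.
\]
\end{theorem}

\begin{proof}
We first fix the constants. We have $\sigma(\omega_*)>0$, since otherwise
$\sigma$ would vanish near $\omega_*$. Hence $\lambda'(\omega_*)=0$ and
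$\lambda''(\omega_*)<0$. Choose $c,\delta_0>0$ such that
$[\omega_*-\delta_0,\omega_*+\delta_0]\subseteq\cI$ and
\begin{equation}\label{eq:growth}
  \lambda(\omega_*)-\lambda(\omega)\ge c\,(\omega-\omega_*)^2,\quad
  \lambda'(\omega)\ne0
  \qquad\text{for } 0<|\omega-\omega_*|\le\delta_0 .
\end{equation}
By \eqref{eq:lipschitz}, the first three derivatives of $F_r$ are bounded by
$\eta$ on $\cI$. Since $\sigma_r(\omega_r)=\sigma(\omega_r)$, we also have
$\|F_r\|\le\|H\|_{\cL_\infty}+\eta|\cI|$ there. The product rule therefore
gives an $M>0$, depending only on $H,\cI,\eta$, that bounds the first three
derivatives of $G$ and $G_r$ on $\cI$. Let $\gamma$ be as in
Lemma~\ref{lem:vector} for $A=G(\omega_*)$, and let $\nu$ be the positive root
of
\begin{equation}\label{eq:nu}
  c\,\nu^2=4M\nu+96M^2/\gamma .
\end{equation}
Decrease $\delta_0$, if necessary, so that $\nu\delta_0<1$.

The points $\omega_{r-1}$ and $\omega_r$ are distinct. Otherwise
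Lemma~\ref{lem:gram} would give
$\|G(\omega)-G_{r-1}(\omega)\|=O(|\omega-\omega_r|^2)$. As $\omega_r$ maximizes
$\lambda_{r-1}$, this would imply
$\lambda(\omega)\le\lambda(\omega_r)+O(|\omega-\omega_r|^2)$. Then
$\lambda'(\omega_r)=0$, contrary to \eqref{eq:growth} and $e_r\neq0$.

\medskip
\emph{Part 1: The interpolation error.} Put $E:=G_r-G$ and
\[
  \rho:=\max\big\{e_{r+1},\,\min\{e_{r-1},e_r\}\big\}\le\delta .
\]
By Lemma~\ref{lem:gram}, $E$ and $E'$ vanish at $\omega_{r-1}$ and $\omega_r$,
and $\|E'''\|\le2M$ on $\cI$. We apply the remainder formula of linear
interpolation to the real functions $x^*E'(\cdot)x$ with $\|x\|=1$. Since $E'$
is Hermitian, this yields
\[
  \|E'(\omega)\|\le M\,|\omega-\omega_{r-1}|\,|\omega-\omega_r|\le4M\rho\delta
  \qquad\text{for }|\omega-\omega_*|\le\rho .
\]
This interval contains $\omega_{r+1}$ and at least one of the zeros
$\omega_{r-1},\omega_r$ of $E$. Integrating from $\omega_*$ to these points
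gives
\begin{equation}\label{eq:error}
  \|E(\omega_{r+1})-E(\omega_*)\|\le4M\rho\delta\,e_{r+1},\qquad
  \|E(\omega_*)\|\le4M\rho^2\delta .
\end{equation}

\emph{Part 2: Comparison of Rayleigh quotients.} Let $u$ be a top eigenvector
of $G_r(\omega_{r+1})$. Since $G_r(\omega_r)=G(\omega_r)$, we have
\[
  \|G_r(\omega_{r+1})-G(\omega_*)\|\le M|\omega_{r+1}-\omega_r|+Me_r\le3M\delta .
\]
Lemma~\ref{lem:vector} thus provides a top eigenvector $v$ of $G(\omega_*)$
with $\|u-v\|\le12M\delta/\gamma$. Because $\omega_{r+1}$ maximizes
$\lambda_r$, we have $v^*G_r(\omega_*)v\le u^*G_r(\omega_{r+1})u$. This gives
the third inequality in the chain
\begin{align*}
  c\,e_{r+1}^2
  &\le\lambda(\omega_*)-\lambda(\omega_{r+1})\\
  &\le v^*G(\omega_*)v-u^*G(\omega_{r+1})u\\
  &\le u^*E(\omega_{r+1})u-v^*E(\omega_*)v\\
  &\le\|E(\omega_{r+1})-E(\omega_*)\|+2\,\|E(\omega_*)\|\,\|u-v\|\\
  &\le4M(\rho\delta)\,e_{r+1}+(96M^2/\gamma)\,(\rho\delta)^2,
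\end{align*}
whose first and last inequalities use \eqref{eq:growth} and \eqref{eq:error}.
By \eqref{eq:nu}, it follows that $e_{r+1}\le\nu\rho\delta$.

If $\rho=e_{r+1}$, then $\nu\delta<1$ forces $e_{r+1}=0$, and the claim holds.
Otherwise $\rho=\min\{e_{r-1},e_r\}>e_{r+1}$, so $\delta=\max\{e_{r-1},e_r\}$
and $\rho\delta=e_re_{r-1}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3.3]{ABMSV17}. Condition
\eqref{eq:lipschitz} is the Lipschitz assumption made there, required here only
for the index $r$. The condition $\delta\le\delta_0$ is the assumption that
$\delta$ be sufficiently small, and $e_r\ne0$ says that the quotient in
\eqref{eq:original} is defined. Since $e_{r-1}\le\max\{e_{r-1},e_r\}$, the
bound \eqref{eq:original} follows, with $\nu$ independent of both $\omega_1$
and $r$. The further hypotheses in \cite{ABMSV17} are not used. These are the
simplicity of $\sigma(\omega_*)$, the inequality relating $\delta$ to the gap
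between the two largest singular values, and the separate bound on the first
two derivatives of the reduced functions.
\end{remark}

\begin{remark}
Boyd and Balakrishnan \cite{BB90} showed that the largest singular value of a
transfer function is twice differentiable at a local maximizer, whatever its
multiplicity. The hypothesis $\sigma''(\omega_*)\ne0$ is thus meaningful for a
multiple singular value as well. In that case $\gamma$ can be taken to be the
distance from $\lambda(\omega_*)$ to the next distinct eigenvalue of
$G(\omega_*)$, or any positive number if there is none.
\end{remark}

\section{Concluding Remarks}
We have derived the local rate of the subspace method of \cite{ABMSV17} from a
matrix interpolation remainder and one chain of inequalities between Rayleigh
quotients. The argument uses interpolation only at the two most recent
iterates, so it also covers well-defined runs of the variant in
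\cite[Remark~2.3]{ABMSV17} that discards older blocks. Like the original
theorem, the result is conditional. The closeness of the three iterates to a
maximizer with $\sigma''(\omega_*)\neq0$ and the bound \eqref{eq:lipschitz} are
assumed, and no claim about global convergence is made.

\end{document}
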